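\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{What the bias of block ratio estimators\\ says about the tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DPR estimator of the tail index $\alpha$ averages the ratios of the two
largest observations in groups of size $m$. If the tail is Pareto up to a
relative remainder of order $x^{-\alpha\zeta}$, its bias is $O(m^{-\zeta})$.
We solve the converse problem. This bound on the bias forces the remainder to be
$O(1/\log x)$ if it holds for one power of the ratio, $O(x^{-\alpha\zeta/3})$ if
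it holds for two powers, and $O(x^{-\alpha\zeta/2}\log x)$ if it holds uniformly
for all positive powers. All three orders are sharp. It follows that the DPR
estimator can converge at a faster rate than the Hill estimator.
\end{abstract}

\section{Introduction}

Estimators of the tail index are usually studied under a second-order condition,
from which one derives the bias and then the rate of convergence. Such results
do not tell how much of the condition a given estimator needs. In this paper we
answer that question for estimators built from the two largest observations in a
group.

Let $X_1,\dots,X_N$ be independent random variables with a distribution function
(d.f.) $F$. Throughout, $F$ is concentrated on $[x_0,\infty)$ for some $x_0>0$;
it need not be continuous. For $\alpha>0$ and $C_1>0$ define the remainder $R$ by
\begin{equation}\label{tail}
1-F(x)=C_1x^{-\alpha}\big(1+R(x)\big).
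\end{equation}
The condition of \textsc{Hall} (1982) is
\begin{equation}\label{hall}
R(x)\sim cx^{-\alpha\zeta},\qquad x\to\infty,
\end{equation}
with $c\ne0$ and $\zeta>0$. The best uniform rate for estimating $\alpha$ when
$R(x)=O(x^{-\alpha\zeta})$ is $N^{-\zeta/(1+2\zeta)}$, see \textsc{Hall} and
\textsc{Welsh} (1984).

Split the sample into $n=[N/m]$ groups of size $m$. Let $\kappa_{m,i}$ be the
second largest element of the $i$th group divided by the largest one, and write
$\kappa_m=\kappa_{m,1}$. If $1-F$ varies regularly with index $-\alpha$, then
$\kappa_m$ converges in distribution to a variable $W$ with
$\PP(W\le x)=x^\alpha$, $0\le x\le1$. So the statistic
\begin{equation}\label{gdpr}
\frac1n\sum_{i=1}^n f(\kappa_{m,i})
\end{equation}
estimates $\E f(W)$, a known function of $\alpha$, with the bias
$$
\gamma_m(f)=\E f(\kappa_m)-\E f(W).
$$
The main choices of $f$ are
$$
f_r(x)=x^r\quad(r\ne0),\qquad f_0(x)=-\log x .
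$$
We always take $r>-\alpha/2$, which is the range where $f_r(W)$ has finite
variance. The function $f_1$ gives the DPR estimator of \textsc{Davydov} et al
(2000) and \textsc{Paulauskas} (2003), and $f_0$ gives an estimator of
\textsc{Qi} (2010). The class (\ref{gdpr}) and the other powers were proposed in
\textsc{Paulauskas} and \textsc{Vai\v ciulis} (2011).

The main theorem of the last paper states that (\ref{hall}) implies
$\gamma_m(f_1)\sim\chi m^{-\zeta}$ with an explicit $\chi$. From this the
authors obtain the optimal $m$, the mean squared error and the limit law, and
they find that the Hill estimator has the smaller asymptotic error for all
values of the parameters. We ask the opposite question. Suppose that nothing is
known about the tail of $F$ except that, for given $\alpha>0$ and $\zeta>0$,
\begin{equation}\label{bias}
\gamma_m(f)=O(m^{-\zeta}),\qquad m\to\infty .
\end{equation}
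How close to a Pareto tail must $1-F$ be?

The known converse results for ratios are qualitative. \textsc{Smid} and
\textsc{Stam} (1975) showed that convergence in distribution of $\kappa_m$ to
$W$ implies regular variation. Extensions can be found in \textsc{Teugels} and
\textsc{Vanroelen} (2002), \textsc{Kevei} and \textsc{Mason} (2014), and
\textsc{Ipsen} et al (2019). For the Hill estimator, consistency was
characterized by \textsc{Mason} (1982), and \textsc{Segers} (2002) gave
second-order conditions which are equivalent to rates of decay of the bias. We
are not aware of a converse with a rate for $\kappa_m$. It turns out that there
are three answers, depending on how many functions $f$ satisfy (\ref{bias}).

\begin{teo}\label{thm1}
If (\ref{bias}) holds for one function $f_r$, then (\ref{tail}) holds with some
$C_1>0$ and
\begin{equation}\label{one}
R(x)=O(1/\log x).
\end{equation}
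For every $r$ and every real $\chi$ there is a continuous $F$ with
$\gamma_m(f_r)=\chi m^{-\zeta}+o(m^{-\zeta})$ for which $O$ in (\ref{one})
cannot be replaced by $o$.
\end{teo}

Thus the bias can behave exactly as under (\ref{hall}) although the remainder is
only logarithmically small. A second estimator changes the picture, and then a
necessary and sufficient condition can be given.

\begin{teo}\label{thm2}
The following statements are equivalent:
\begin{itemize}
\item[(a)] relation (\ref{bias}) holds for two different functions $f_r$;
\item[(b)] for some $C_1>0$, as $x\to\infty$,
$$
\int_x^\infty R^2(y)\frac{\dd y}{y}=O(x^{-\alpha\zeta}),\qquad
\int_1^\infty R(y)\Big(\frac xy\Big)^{2\alpha}e^{-(x/y)^\alpha}\frac{\dd y}{y}
=O(x^{-\alpha\zeta});
$$
\item[(c)] relation (\ref{bias}) holds for every $f\in C^2(0,1]$ such that
$f''(x)=O(x^{-2-\alpha/2})$ as $x\to0$, in particular for every $f_r$.
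\end{itemize}
They imply
\begin{equation}\label{two}
R(x)=O(x^{-\alpha\zeta/3}).
\end{equation}
There is a continuous $F$ satisfying (a)--(c) for which $O$ in (\ref{two})
cannot be replaced by $o$.
\end{teo}

So a third estimator with a smooth $f$ adds nothing to the first two. Uniformity
in the power does add something.

\begin{teo}\label{thm3}
If $\sup_{r>0}|\gamma_m(f_r)|=O(m^{-\zeta})$, then (\ref{tail}) holds with some
$C_1>0$ and
\begin{equation}\label{all}
R(x)=O(x^{-\alpha\zeta/2}\log x).
\end{equation}
There is a continuous $F$ for which the total variation distance between the
laws of $\kappa_m$ and $W$ is $O(m^{-\zeta})$, and $O$ in (\ref{all}) cannot be
replaced by $o$.
\end{teo}

\begin{remark}
For $r>0$ the function $f_r$ has variation one on $[0,1]$, so $|\gamma_m(f_r)|$
does not exceed the Kolmogorov distance between the laws of $\kappa_m$ and $W$.
Hence Theorem \ref{thm3} gives the sharp remainder in the theorem of Smid and
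Stam for power rates, both in the Kolmogorov and in the total variation distance.
\end{remark}

The logarithm in (\ref{one}) has a classical source. The bias is essentially a
Laplace transform, and a power remainder for such a transform gives only a
logarithmic remainder for the original, see \textsc{Freud} (1951) and Chapter VII
of \textsc{Korevaar} (2004). Theorems \ref{thm2} and \ref{thm3} pass this barrier
because the bias is not linear in the tail. Each estimator expresses the same
linear transform of the remainder through a quadratic term, whose main
coefficient is proportional to $r(\alpha+r)$. With two estimators the linear
transform can be eliminated, and the quadratic term that remains detects
oscillations of every frequency.

The theorems also bear on the comparison of estimators. Among d.f.'s with
$R(x)\to0$, the DPR estimator attains every power rate that the Hill estimator
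attains with a deterministic nondecreasing number of order statistics. The
converse fails even for the Zipf distribution, where the two rates are
$N^{-2/(\alpha+4)}$ and $N^{-1/(\alpha+2)}$. Theorems \ref{thm1}--\ref{thm3} are
proved in Section 2, and the comparison is made in Section 3.

\section{Proofs of Theorems \ref{thm1}--\ref{thm3}}

The letters $c$ and $C$ denote positive constants, which may depend on $F$,
$\alpha$, $\zeta$ and on the fixed functions under consideration. Put
$$
q(t)=\alpha\log F^{\leftarrow}(1-e^{-t})\quad(t>0),\qquad
q(t)=q(0+)+t\quad(t\le0),
$$
and $h(t)=q(t)-t$. Since $q$ is nondecreasing,
\begin{equation}\label{mono}
h(t+s)\ge h(t)-s,\qquad s\ge0 .
\end{equation}
Let $\tilde h(y)=y-\sup\{t:q(t)\le y\}$. For $y\ge q(0+)$ we have
$\tilde h(y)=\log C_1+\log(1+R(e^{y/\alpha}))$. Hence $R(x)\to0$ if and only if
$h(t)\to\log C_1$. A change of scale adds a constant to $h$ and does not change
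$\kappa_m$, so whenever this limit exists we take $C_1=1$. Then an $O$- or
$o$-bound for $h(t)$ by any of the functions $1/t$, $e^{-ct}$, $te^{-ct}$ is
equivalent to the same bound for $\tilde h(t)$, and thus for $R(e^{t/\alpha})$.

Let $S$ be standard exponential. Let $T_m$ be independent of $S$ and distributed
as the second largest of $m$ standard exponential variables, with the density
$$
w_m(t)=m(m-1)e^{-2t}(1-e^{-t})^{m-2}\mathbf 1_{\{t>0\}} .
$$
By the lack of memory,
\begin{equation}\label{repr}
-\alpha\log\kappa_m\stackrel{\rm D}{=}S+h(T_m+S)-h(T_m),\qquad
-\alpha\log W\stackrel{\rm D}{=}S .
\end{equation}
The limit density of $T_m-\log m$ is $K(t)=\exp(-2t-e^{-t})$. Define
$$
\K z(\tau)=\int z(t)K(t-\tau)\dd t ,
$$
where integrals without limits are over $\mathbb R$. We call a bounded measurable
function $z$ \emph{negligible} if $\K z(\tau)=O(e^{-\zeta\tau})$ as
$\tau\to\infty$. The bound then holds for all real $\tau$, and it is not affected
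by bounded changes of $z$ on a half-line $(-\infty,t_0]$.

Fix $\lambda=\zeta+2$ and put
$$
V(t)=\min(1,e^{\lambda t}),\qquad \|z\|_\tau^2=\int z^2(t)V(t-\tau)\dd t .
$$
We shall use the following elementary facts. For $i=0,1,2$ and $m\ge5$,
$$
|K^{(i)}(t)|\le CV(t),\qquad |w_m^{(i)}(t)|\le CV(t-\log m),\qquad
\sum_{j\ge1}e^{-\zeta j}V(j-\tau)\le Ce^{-\zeta\tau}.
$$
Further, $\|z(\cdot+s)\|_\tau\le e^{\lambda|s|}\|z\|_\tau$, and for $s\ge0$ the
factor can be omitted. Finally, for bounded $z$ the relations
$\int_\tau^\infty z^2=O(e^{-\zeta\tau})$ and $\|z\|_\tau^2=O(e^{-\zeta\tau})$
are equivalent, and they imply that $z^2$ is negligible.

\begin{lem}\label{poisson}
A bounded measurable $z$ is negligible if and only if
$\E z(T_m)=O(m^{-\zeta})$. In this case
$\sup_{s\ge0}|\E z(T_m+s)|=O(m^{-\zeta})$.
\end{lem}

\noindent{\it Proof.} For $t>0$,
$$
\sum_{m\ge2}e^{-x}\frac{x^m}{m!}\,w_m(t)=K(t-\log x).
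$$
The same Poisson average of $m^{-\zeta}$ is $O(x^{-\zeta})$, which gives the
``if'' part.

Conversely, let $z$ be negligible and let $J>\zeta$ be an integer. The density of
$me^{-T_m}$ is
$$
\Big(1-\frac1m\Big)x\Big(1-\frac xm\Big)_+^{m-2}
=xe^{-x}\Big(1+\sum_{j=1}^{J-1}m^{-j}p_j(x)\Big)+O(m^{-J}),
$$
where the $p_j$ are polynomials and the remainder is measured in
$L^1(0,\infty)$. (Use Taylor's formula for $x\le m^{1/4}$; the other $x$
contribute less than any power of $1/m$.) Since $K'=(e^{-t}-2)K$, each
$p_j(e^{-t})K(t)$ is a linear combination of $K$ and its derivatives. Therefore,
for some $i_0$,
$$
|\E z(T_m+s)|\le|\K z(s+\log m)|
+\frac Cm\sum_{i=0}^{i_0}|(\K z)^{(i)}(s+\log m)|+Cm^{-J}.
$$
All derivatives of $\K z$ are bounded. The Landau--Kolmogorov inequality
$\|g^{(i)}\|_\infty\le C\|g\|_\infty^{1-i/l}\|g^{(l)}\|_\infty^{i/l}$ on
$[\tau,\infty)$, with $l$ large, shows that
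$(\K z)^{(i)}(\tau)=O(e^{-(\zeta-\eps)\tau})$ for every $\eps>0$. Taking $\eps<1$
we get the assertion. \qed

\medskip

Part (i) of the next lemma is a form of Freud's theorem. We include a proof by
the Fourier method of \textsc{Ganelius} (1971), since the same kernel gives
part (ii).

\begin{lem}\label{tauber}
Let $z$ be negligible.

(i) If $Mt-z(t)$ is nondecreasing for some $M>0$, then $z(t)=O(1/t)$ as
$t\to\infty$.

(ii) If $z$ is Lipschitz, then for every $\eps>0$ there is $C_\eps$ such that
$\|z\|_\tau\le\eps\|z'\|_\tau+C_\eps e^{-\zeta\tau/2}$ for all $\tau$.
\end{lem}

\noindent{\it Proof.} For $L\ge1$ consider the probability density
$$
\Phi_L(s)=c_LLe^{-s^2}\Big(\frac{\sin Ls}{Ls}\Big)^4 .
$$
The constants $c_L$ are bounded away from $0$ and $\infty$, so
\begin{equation}\label{phi}
\Phi_L(s)\ge cL\quad(|s|\le1/L),\qquad
\int|s|e^{\lambda|s|}\Phi_L(s)\dd s\le C/L .
\end{equation}
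The last factor of $\Phi_L$ is the characteristic function of a law on
$[-4L,4L]$. Hence the Fourier transform $\widehat\Phi_L$ is entire, and in the
strip $|{\rm Im}\,\xi|\le\lambda$
$$
|\widehat\Phi_L(\xi)|\le CL\exp\{-(|{\rm Re}\,\xi|-4L)_+^2/4\}.
$$
We have $\widehat K(\xi)=\Gamma(2+i\xi)$. The function $1/\widehat K$ is entire,
and by Stirling's formula it is $O(\exp(\frac74|{\rm Re}\,\xi|))$ in the strip.
Invert $\widehat\Phi_L/\widehat K$ along the lines ${\rm Im}\,\xi=\pm\lambda$.
This gives $\Phi_L=K*\Omega_L$ with $|\Omega_L(s)|\le Ce^{8L-\lambda|s|}$.
Consequently, for all $t$,
\begin{equation}\label{zL}
z_L(t):=\int z(t+s)\Phi_L(s)\dd s=\int\K z(t+s)\Omega_L(s)\dd s
=O(e^{8L-\zeta t}).
\end{equation}

(i) Let $\tau$ be large, $L=\zeta\tau/32$ and $U(t)=Mt-z(t)$. For $t\ge\tau/2$,
monotonicity, (\ref{phi}) and (\ref{zL}) give
$$
c\big(U(t+1/L)-U(t-1/L)\big)\le U_L(t+2/L)-U_L(t-2/L)\le C/L .
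$$
Hence $|z(\tau+s)-z(\tau)|\le C(|s|+1/L)$ for $s\ge-\tau/2$. For the other $s$
this holds because $z$ is bounded. Integrating against $\Phi_L$ we get
$|z(\tau)|\le|z_L(\tau)|+C/L=O(1/\tau)$.

(ii) By Minkowski's inequality and (\ref{phi}),
$\|z-z_L\|_\tau\le CL^{-1}\|z'\|_\tau$. Fix $L$ with $C/L\le\eps$. Since $z_L$ is
bounded, (\ref{zL}) gives $z_L^2(t)\le C_\eps e^{-\zeta t}$, and so
$\|z_L\|^2_\tau\le C_\eps e^{-\zeta\tau}$. \qed

\medskip

We now write the bias in a convenient form. Let $a=r/\alpha>-1/2$, and put
$\ell_a(y)=(e^{ay}-1)/a$, $\ell_0(y)=y$. Define
$$
A_a(t)=-\frac1a\log\E\exp\Big\{-ah\Big(t+\frac S{1+a}\Big)\Big\},\qquad
A_0(t)=\E h(t+S),
$$
$$
u_a=A_a-h,\qquad d_a=\ell_{-a}(u_a).
$$
If $\gamma_m(f_r)$ is finite for some $m$, these functions are finite everywhere
and $A_a$ is locally Lipschitz. For $a\ne0$ we have
$\E e^{-a(q(t+S)-q(t))}=e^{-au_a(t)}/(1+a)$ and
$(e^{-aA_a})'=(1+a)(e^{-aA_a}-e^{-ah})$ a.e. This gives the identities
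\begin{gather}
\gamma_m(f_r)=c_r\,\E d_a(T_m),\label{id1}\\
e^{-t}(1+d_a(t))=(1+a)\int_t^\infty\ell_{-a}\big(q(s)-q(t)\big)e^{-s}\dd s,
\label{id2}\\
A_a'=(1+a)\ell_a(u_a),\label{id3}
\end{gather}
where $c_r=-a/(1+a)$. For $a=0$ they are checked directly, with $c_0=1/\alpha$.
The right side of (\ref{id2}) is nonnegative and nonincreasing in $t$. We also
need the functions
$$
P_a(y)=\ell_a(y)-\ell_{-a}(y)=ay^2+O(y^4),\qquad
Q_a(y)=y-\ell_{-a}(y)=\frac a2y^2+O(|y|^3),
$$
where the expansions are for $y\to0$.

\bigskip
\noindent{\it Proof of (\ref{one}).} By (\ref{id2}),
$1+d_a\ge e^{-1}(1+d_a(t))$ on $[t-1,t]$. For large $t$ and $m=[e^t]$, the
variable $T_m$ falls in this interval with probability at least $c$. As
$1+d_a\ge0$, relations (\ref{id1}) and (\ref{bias}) show that $d_a$ is bounded
near $+\infty$. Both $u_a$ and $d_a$ are locally bounded and tend to zero at
$-\infty$. So $d_a$ is bounded, and it is negligible by Lemma \ref{poisson}.
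By (\ref{id2}) again, $Mt-d_a(t)$ is nondecreasing for large $M$. Lemma
\ref{tauber}(i) gives $d_a(t)=O(1/t)$. Therefore $u_a$ is bounded and
$u_a(t)=O(1/t)$.

By (\ref{id3}), $A_a'=(1+a)(d_a+P_a(u_a))$ is bounded and is $O(1/t)$. It follows
that
$$
A_a(\tau)-\K A_a(\tau)=O(1/\tau),\qquad
(\K A_a)'(\tau)=(1+a)\K[P_a(u_a)](\tau)+O(e^{-\zeta\tau}).
$$
The last expression is $O(\tau^{-2})$. Hence $\K A_a$, $A_a$ and $h=A_a-u_a$ have
a common finite limit, which they approach at the rate $O(1/t)$. This proves
(\ref{one}).

Take the limit to be zero. Since $h=A_a-d_a-Q_a(u_a)$, we have also obtained
\begin{equation}\label{key}
-\K h(\tau)=(1+a)\int_\tau^\infty\K[P_a(u_a)](s)\dd s+\K[Q_a(u_a)](\tau)
+O(e^{-\zeta\tau}).
\end{equation}
The left side does not depend on $a$. This is the basis of Theorem \ref{thm2}.

\bigskip
\noindent{\it Proof that (\ref{one}) is sharp.} Multiply the function
$$
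\frac{\chi e^{-\zeta t}}{c_r\Gamma(2+\zeta)}+\eta\,\frac{\sin(\zeta t^2)}t
$$
by a translate of a fixed smooth cutoff, equal to $0$ for $t\le t_0-1$ and to $1$
for $t\ge t_0$, and call the product $d$. If $\eta>0$ is small and $t_0$ is
large, then $d$ and $d'$ are uniformly small. Define $u$, $A$ and $h$ by
$$
\ell_{-a}(u)=d,\qquad A(t)=-(1+a)\int_t^\infty\ell_a(u(s))\dd s,\qquad h=A-u .
$$
The improper integral converges because $\ell_a(u)=d+O(d^2)$. We have $h(t)\to0$
and $|h'|\le1/2$, so $q(t)=t+h(t)$ defines a continuous d.f. The equation
$A'=(1+a)\ell_a(A-h)$ is linear in $e^{-aA}$ (in $A$ if $a=0$) and has only one
bounded solution. Thus $A=A_a$ and $d=d_a$.

The probability $\PP(T_m\le t_0)$ is exponentially small in $m$, and
$\E e^{-\zeta T_m}\sim\Gamma(2+\zeta)m^{-\zeta}$. In view of (\ref{id1}), the
asserted behavior of the bias will follow from
$$
\int_{t_0}^\infty e^{i\zeta t^2}t^{-1}w_m(t)\dd t=o(m^{-\zeta}).
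$$
In the half-strip ${\rm Re}\,t\ge t_0$, $0\le{\rm Im}\,t\le1$ we have
$|1-e^{-t}|\le\exp(-e^{-{\rm Re}\,t}/4)$, and therefore
$|w_m(t)|\le CV({\rm Re}\,t-\log m)$. Move the path to the other two sides of the
half-strip. The vertical side contributes $O(m^{-\lambda})$. The horizontal side
contributes at most $C\int_0^\infty e^{-2\zeta t}V(t-\log m)\dd t=o(m^{-\zeta})$.

Finally, on the interval $[t,t+\pi/(\zeta t)]$ with large $t$, the oscillation of
$u$ is at least $\eta/t$ and that of $A$ is $O(t^{-2})$. So the oscillation of $h$
there is at least $\eta/(2t)$, and $h(t)\ne o(1/t)$. Theorem \ref{thm1} is proved.

\bigskip
\noindent{\it Proof of the equivalence in Theorem \ref{thm2}.} We first show that
(b), with $C_1=1$, is equivalent to
\begin{equation}\label{bprime}
h(t)\to0,\qquad\int_\tau^\infty h^2(t)\dd t=O(e^{-\zeta\tau}),\qquad
h\ \mbox{is negligible}.
\end{equation}
Since $x^{-\alpha}(1+R(x))$ is monotone, the first relation in (b) implies
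$R(x)\to0$. So under either condition $h$ and $\tilde h$ are bounded and tend to
zero. As $R(e^{y/\alpha})=\tilde h(y)+O(\tilde h^2(y))$ for large $y$, the
substitution $\tau=\alpha\log x$ turns (b) into (\ref{bprime}) with $\tilde h$ in
place of $h$. Put
$$
\sigma(t,y)=\mathbf 1_{\{t<y<q(t)\}}-\mathbf 1_{\{q(t)<y<t\}} .
$$
Integration of $\sigma$ and of $2|\sigma||y-t|$ in $y$ gives $h(t)$ and $h^2(t)$.
Integration in $t$ gives $\tilde h(y)$ and $\tilde h^2(y)$ for a.e.\ $y$. On the
support of $\sigma$ the difference $y-t$ is bounded. Hence the middle relation in
(\ref{bprime}) holds for $h$ if and only if it holds for $\tilde h$, and
$$
|\K h(\tau)-\K\tilde h(\tau)|
\le\iint|\sigma(t,y)|\,|K(t-\tau)-K(y-\tau)|\dd t\dd y\le C\|h\|_\tau^2 .
$$
This proves the claim.

\medskip
{\it (a) implies (\ref{bprime}).} Let $a>b>-1/2$ be the two values of
$r/\alpha$, and write $u=u_a$, $v=u_b$. By the proof of (\ref{one}), we may
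assume $h(t)\to0$, the functions $u$ and $v$ are bounded and $O(1/t)$, and
(\ref{key}) holds for $a$ and for $b$. In particular,
$$
I(\tau)=\|u\|_\tau^2+\|v\|_\tau^2<\infty .
$$
Our aim is the bound $I(\tau)=O(e^{-\zeta\tau})$.

We begin by showing that $B=u-v=A_a-A_b$ is small compared with $u$ and $v$:
for every $\eps>0$,
\begin{equation}\label{Bsmall}
\|B\|_\tau^2\le\eps I(\tau)+C_\eps e^{-\zeta\tau},\qquad\tau\ge0 .
\end{equation}
From (\ref{id3}) we get $B'=(1+a)B+(a-b)d_b+O(u^2+v^2)$. As $B$ is bounded,
$$
B(t)=-(a-b)Y(t)+O\Big(\int_0^\infty e^{-(1+a)s}(u^2+v^2)(t+s)\dd s\Big),
$$
where $Y(t)=\int_0^\infty e^{-(1+a)s}d_b(t+s)\dd s$. Thus
$\|B\|_\tau\le C\|Y\|_\tau+C\|u^2+v^2\|_\tau$. Since $u$ and $v$ are bounded and
tend to zero,
$$
\|u^2+v^2\|_\tau^2\le\eps I(\tau)+C_\eps e^{-\lambda\tau}.
$$
The function $Y$ is negligible together with $d_b$. Also $Y'=(1+a)Y-d_b$, so that
$\|Y'\|^2_\tau\le C\|d_b\|^2_\tau\le CI(\tau)$. Lemma \ref{tauber}(ii), applied
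to $Y$, now gives (\ref{Bsmall}).

Next put
$$
P=(1+a)P_a(u)-(1+b)P_b(v),\qquad Q=Q_a(u)-Q_b(v).
$$
The quadratic parts of these expressions are $a(1+a)u^2-b(1+b)v^2$ and
$(au^2-bv^2)/2$. Both are positive when $u=v\ne0$, because $a>b$ and $1+a+b>0$.
Hence, for all $t$ larger than some $t_0$,
\begin{equation}\label{pos}
\min(P,Q)\ge c(u^2+v^2)-CB^2 .
\end{equation}
Subtracting the two relations (\ref{key}) we eliminate $\K h$ and obtain
$$
\Psi(\tau):=\int_\tau^\infty\K P(s)\dd s+\K Q(\tau)=O(e^{-\zeta\tau}).
$$
This bound holds on the whole line, since $\Psi$ grows at most linearly at
$-\infty$. Therefore
\begin{equation}\label{avg}
\int\big(P(t)V_1(t-\tau)+Q(t)V_2(t-\tau)\big)\dd t
=\int_0^\infty e^{-\lambda s}\Psi(\tau-s)\dd s=O(e^{-\zeta\tau}),
\end{equation}
where
$$
V_1(t)=e^{\lambda t}\int_t^\infty e^{-\lambda s}\int_{-\infty}^sK(y)\dd y\dd s,
\qquad V_2(t)=e^{\lambda t}\int_t^\infty e^{-\lambda s}K(s)\dd s .
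$$
We have $cV\le V_1\le CV$ and $0\le V_2\le CV$, because $K$ decays faster than
any exponential at $-\infty$. The half-line $t\le t_0$ contributes
$O(e^{-\lambda\tau})$ to (\ref{avg}) and to $I(\tau)$. So (\ref{pos}) and
(\ref{avg}) give
$$
I(\tau)\le C\|B\|_\tau^2+Ce^{-\zeta\tau}.
$$
By (\ref{Bsmall}) with a small $\eps$, we conclude that
$I(\tau)=O(e^{-\zeta\tau})$.

The first two terms on the right of (\ref{key}) are $O(I(\tau))$, so $h$ is
negligible. The same is true of $u=d_a+Q_a(u)$, and thus of $A_a=h+u$. Lemma
\ref{tauber}(ii) and (\ref{id3}) give
$\|A_a\|_\tau\le C\|u\|_\tau+Ce^{-\zeta\tau/2}$. Hence
$\|h\|_\tau^2=O(e^{-\zeta\tau})$, and (\ref{bprime}) is proved.

\medskip
{\it (\ref{bprime}) implies (c).} For $g(y)=f(e^{-y/\alpha})$ we have
$|g'(y)|+|g''(y)|\le Ce^{y/2}$, $y\ge0$. The variable $\Delta=h(T_m+S)-h(T_m)$ is
bounded and $S+\Delta\ge0$. By (\ref{repr}) and Taylor's formula,
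$$
|\gamma_m(f)|\le C\,\E\Big[e^{S/2}\big(|\E(\Delta\mid S)|
+\E(\Delta^2\mid S)\big)\Big].
$$
Lemma \ref{poisson}, applied to $h$ and $h^2$, shows that both conditional
moments are $O(m^{-\zeta})$ uniformly in $S$. This gives (c), which contains (a).

\bigskip
\noindent{\it Proof of (\ref{two}) and of its sharpness.} Let
$\delta=|h(t)|\le1$. By (\ref{mono}), for $0\le s\le\delta$ we have
$h(t+s)\ge\delta-s$ if $h(t)>0$, and $h(t-s)\le s-\delta$ if $h(t)<0$. So
$\delta^3\le3\int_{t-1}^\infty h^2=O(e^{-\zeta t})$, which is (\ref{two}).

Fix an even function $\psi\in C^\infty$, supported in $[-1/3,1/3]$, with
$\int\psi=0$, $\psi(0)>0$ and $|\psi'|\le1/2$. Take
$$
h(t)=\sum_{j\ge1}e^{-\zeta j/3}\psi\big(e^{\zeta j/3}(t-j)\big).
$$
Then $|h'|\le1/2$, so $h$ defines a continuous d.f. The square of the $j$th term
has the integral $Ce^{-\zeta j}$. Since $\int\psi=0$, this term contributes
$O(e^{-\zeta j}V(j-\tau))$ to $\K h(\tau)$. Thus (\ref{bprime}) holds, while
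$h(j)=\psi(0)e^{-\zeta j/3}$. Theorem \ref{thm2} is proved.

\bigskip
\noindent{\it Proof of (\ref{all}).} By Theorem \ref{thm2} we have
(\ref{bprime}). Let $0<\delta\le1$; the constants below do not depend on
$\delta$. Put $\Delta(t,s)=h(t+s)-h(t)$. For $r=\alpha/\delta$ we have
$\gamma_m(f_r)=\E z(T_m)$, where
$$
z(t)=\int_0^\infty e^{-s-s/\delta}\big(e^{-\Delta(t,s)/\delta}-1\big)\dd s .
$$
By (\ref{mono}), $|z|\le1$. So the Poisson averaging in Lemma \ref{poisson} gives
$|\K z(\tau)|\le Ce^{-\zeta\tau}$ uniformly in $\delta$. The function
$\varphi(x)=e^{-x}-1+x$ is convex and nonnegative. Since $h$ is negligible,
\begin{multline*}
\int K(t-\tau)\int_0^\infty e^{-s-s/\delta}
\varphi\Big(\frac{\Delta(t,s)}\delta\Big)\dd s\dd t\\
=\K z(\tau)+\frac1\delta\int_0^\infty e^{-s-s/\delta}
\big(\K h(\tau+s)-\K h(\tau)\big)\dd s\le Ce^{-\zeta\tau}.
\end{multline*}
Fix a large $\tau$, put $\eps=e^{-\zeta\tau/2}$, and let $\mu(\delta)$ be the
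mean value of $h$ on $[\tau+\delta,\tau+2\delta]$. Restrict the double integral
to the set
$$
t\in[\tau+\delta,\tau+2\delta],\qquad t+s\in[\tau+2\delta,\tau+4\delta].
$$
Its area is $2\delta^2$, and the weights on it are bounded below. Jensen's
inequality yields
$$
\varphi\Big(\frac{\mu(2\delta)-\mu(\delta)}\delta\Big)\le\frac{C\eps^2}{\delta^2}.
$$
For $\delta\ge\eps$ the right side is bounded. Then the argument of $\varphi$ lies
in a fixed compact set, on which $\varphi(x)\ge cx^2$. Thus
$$
|\mu(2\delta)-\mu(\delta)|\le C\eps,\qquad\eps\le\delta\le1 .
$$
Starting from $\delta=\eps$, we reach a value $\delta\in(1,2]$ after $O(\tau)$
doublings. For this value $\mu(\delta)=O(\eps)$, by (\ref{bprime}) and the
Cauchy--Schwarz inequality. Hence $\mu(\eps)=O(\tau\eps)$. By (\ref{mono}),
$$
h(\tau)\le\mu(\eps)+2\eps,\qquad h(\tau+2\eps)\ge\mu(\eps)-\eps .
$$
Since $\tau+2e^{-\zeta\tau/2}$ takes all large values, we get
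$h(t)=O(te^{-\zeta t/2})$, which is (\ref{all}).

\bigskip
\noindent{\it Proof that (\ref{all}) is sharp.} We superpose bumps of many
widths at the same point. With $\psi$ as above, put
$$
\eps_j=e^{-\zeta j/2},\qquad\delta_j=\eps_j^{1/2},\qquad\delta_j'=\eps_j^{3/4},
\qquad H_j(x)=\eps_j\int_{\delta_j'}^{\delta_j}\psi(x/\delta)\frac{\dd\delta}\delta .
$$
The function $H_j$ is even, vanishes for $|x|\ge\delta_j/3$, and has zero
integral. Moreover,
$$
H_j(0)=\psi(0)\zeta j\eps_j/8,\qquad
xH_j'(x)=\eps_j\big(\psi(x/\delta_j')-\psi(x/\delta_j)\big).
$$
Directly from these formulas, $\sup|H_j'|\le C\eps_j^{1/4}$ and
\begin{equation}\label{Hnorm}
\sup|H_j|+\|H_j'\|_{L^1}\le Cj\eps_j,\qquad
\|H_j\|_{L^1}+\|xH_j'\|_{L^1}\le C\eps_j\delta_j .
\end{equation}
The essential point is that the factor $j$ disappears under convolution:
\begin{equation}\label{conv}
\|H_j'*H_l'\|_{L^1}\le C\eps_j\eps_l .
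\end{equation}
Indeed, with $\Theta(\xi)=\int_{|\xi|}^\infty\widehat\psi(s)\dd s$ we have
$$
|\xi|\widehat H_j(\xi)=\eps_j\big(\Theta(\delta_j'\xi)-\Theta(\delta_j\xi)\big).
$$
Since $\Theta,\Theta'\in L^2$, the function $\Theta$ is the Fourier transform of
an integrable function, whose $L^1$ norm is not changed by dilations of $\Theta$.
The transform of $H_j'*H_l'$ is $-|\xi|\widehat H_j\cdot|\xi|\widehat H_l$, and
(\ref{conv}) follows.

Let $H(x)=\sum_{j\ge j_0}H_j(x-j)$, where $j_0\ge1$ is so large that
$|H|+|H'|\le1/2$. Define $F$ by letting $\alpha\log X_1$ have the d.f.
$$
G(x)=1-e^{-x}(1+H(x)),\qquad x\ge0 .
$$
Its density $e^{-x}(1+H-H')$ is positive. We have $R(e^{j/\alpha})=H_j(0)$, so
$R(x)\ne o(x^{-\alpha\zeta/2}\log x)$.

It remains to bound the distance in total variation. For $y\ge0$,
$$
\PP(-\alpha\log\kappa_m>y)=m\int_0^\infty\big(1-G(x+y)\big)\dd G^{m-1}(x)
=e^{-y}Z(y),
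$$
where $Z(y)=\int_0^\infty(1+H(x+y))\nu(x)\dd x$ and
$$
\nu(x)=m(m-1)e^{-2x}G^{m-2}(x)\big(1+H(x)-H'(x)\big).
$$
Thus $-\alpha\log\kappa_m$ has the density $e^{-y}(Z-Z')$. As $Z(0)=1$, its $L^1$
distance from $e^{-y}$ is at most
\begin{equation}\label{tv}
2\int_0^\infty e^{-y}|Z'(y)|\dd y,\qquad Z'(y)=\int_0^\infty H'(x+y)\nu(x)\dd x .
\end{equation}
Let $m\ge5$ and $\omega_j=V(j-\log m)$. We use the bounds for $w_m$ and $w_m'$
and the inequality
$$
|G^{m-2}(x)-(1-e^{-x})^{m-2}|\le me^{-x}|H(x)|(1-e^{-x}/2)^{m-3}.
$$
They allow us to write
$$
\nu(x)=w_m(x)-\sum_jw_m(j)H_j'(x-j)+\sum_j\nu_j(x-j),
$$
with $|\nu_j(x)|\le C\omega_j(|H_j(x)|+|xH_j'(x)|)$. Consider the contributions of
these three terms to (\ref{tv}).

For the first term, integrate by parts and use $\int H_j=0$ and the bound for
$w_m''$. For every $y\ge0$ we get
$$
\Big|\sum_j\int H_j(x)w_m'(x+j-y)\dd x\Big|
\le C\sum_j\omega_j\delta_j\|H_j\|_{L^1}\le C\sum_j\omega_j\eps_j^2 .
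$$
In the other two terms, the $j$th summand meets only the bumps $H_l$ with
$l\ge j$, because $y\ge0$. By (\ref{conv}) and the oddness of $H_j'$, the second
term contributes at most $C\sum_j\omega_j\sum_{l\ge j}\eps_j\eps_l$. By
(\ref{Hnorm}), the third contributes at most
$C\sum_j\omega_j\eps_j\delta_j\sum_{l\ge j}l\eps_l$. Since $j\delta_j$ is bounded,
each of the three contributions is at most
$C\sum_je^{-\zeta j}V(j-\log m)=O(m^{-\zeta})$. Theorem \ref{thm3} is proved.

\section{Comparison of estimators}

Suppose that $R(x)\to0$. Then $h$ is bounded, and by (\ref{repr}) the variance of
$f_r(\kappa_m)$ is bounded in $m$. So if (\ref{bias}) holds for $f=f_r$ or for a
bounded $f$, the estimator (\ref{gdpr}) with $m=[N^{1/(1+2\zeta)}]$ has root mean
squared error $O(N^{-\zeta/(1+2\zeta)})$. We compare this with the estimator of
\textsc{Hill} (1975),
$$
\gamma^{(1)}_{N,k}=\frac1k\sum_{i=0}^{k-1}\log X_{N,N-i}-\log X_{N,N-k},
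$$
where $X_{N,1}\le\dots\le X_{N,N}$ is the ordered sample. We say that the Hill
estimator \emph{attains the rate} $\eps_N$ if
$\gamma^{(1)}_{N,k}-1/\alpha=O_P(\eps_N)$ for some deterministic nondecreasing
sequence $k=k_N$ with $k\to\infty$ and $k/N\to0$. The sequence may depend on $F$.
Data-driven choices of $k$ are not considered here.

For the Hill estimator nothing is lost in the converse direction. The ``if'' part
of the next lemma is well known. The ``only if'' part is a version in probability
of the Tauberian results of \textsc{Segers} (2002).

\begin{lem}\label{hill}
Let $R(x)\to0$ and $\theta>0$. The Hill estimator attains the rate
$N^{-\theta/(1+2\theta)}$ if and only if $R(x)=O(x^{-\alpha\theta})$.
\end{lem}

\noindent{\it Proof.} Let $T$ be the $(k+1)$th largest of $N$ standard
exponential variables and let $t_N=\log(N/k)$. Then $\sqrt k(T-t_N)$ is
asymptotically standard normal. With standard exponential $S_1,\dots,S_k$,
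independent of each other and of $T$,
\begin{align}
\alpha\gamma^{(1)}_{N,k}-1&\stackrel{\rm D}{=}
\frac1k\sum_{i=1}^k\big(S_i-1+h(T+S_i)-h(T)\big)\nonumber\\
&=\frac1k\sum_{i=1}^k(S_i-1)+d_0(T)+o_P(k^{-1/2}).\label{hillrep}
\end{align}
The last step holds because the conditional variance of $h(T+S_1)$ given $T$ tends
to zero in probability. If $h(t)=O(e^{-\theta t})$, then $d_0(t)=O(e^{-\theta t})$,
and $k=[N^{2\theta/(1+2\theta)}]$ gives the required rate.

Conversely, suppose that some rate $\eps_N$ is attained. The first two terms in
(\ref{hillrep}) are independent, and the first one, multiplied by $\sqrt k$, has a
normal limit. Hence $k^{-1/2}=O(\eps_N)$, and then $d_0(T)=O_P(\eps_N)$. The
variable $\sqrt k(T-t_N)$ falls in each of the intervals $[-2,-1]$ and $[1,2]$
with probability at least $c$. So each of the two corresponding intervals for $T$
contains a point where $|d_0|\le C\eps_N$. Since $d_0$ is bounded, (\ref{id2})
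shows that $Mt-d_0(t)$ is nondecreasing for large $M$. It follows that
$|d_0(t)|\le C\eps_N$ whenever $|t-t_N|\le k^{-1/2}$.

For large $t$, let $N$ be the first index with $t_N\ge t$. As $k_N$ is
nondecreasing, $t_N-t\le\log(N/(N-1))\le k^{-1/2}$. For this $N$ we therefore have
\begin{equation}\label{cross}
|d_0(t)|\le C\eps_N,\qquad e^t\le N/k\le CN\eps_N^2 .
\end{equation}
If $\eps_N=N^{-\theta/(1+2\theta)}$, this gives $d_0(t)=O(e^{-\theta t})$. By
(\ref{id3}), $h(t)=-d_0(t)-\int_t^\infty d_0=O(e^{-\theta t})$. \qed

\begin{cor}
If $R(x)\to0$ and the Hill estimator attains the rate $N^{-\zeta/(1+2\zeta)}$,
then so does every estimator (\ref{gdpr}) with $f=f_r$. In the other direction:
\begin{itemize}
\item[(i)] under the assumption of Theorem \ref{thm1}, the Hill estimator may fail
to attain any rate $o(1/\log N)$;
\item[(ii)] under the conditions of Theorem \ref{thm2}, it attains the rate
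$N^{-s}$ with $s=\zeta/(3+2\zeta)$, and in general with no larger $s$;
\item[(iii)] under the assumption of Theorem \ref{thm3}, it attains the rate
$N^{-s}$ for every $0<s<\zeta/(2+2\zeta)$, but in general not for
$s=\zeta/(2+2\zeta)$.
\end{itemize}
\end{cor}

\noindent{\it Proof.} In the first statement $R(x)=O(x^{-\alpha\zeta})$ by Lemma
\ref{hill}, and this implies condition (b) of Theorem \ref{thm2}. Parts (ii) and
(iii) follow from the lemma and Theorems \ref{thm2} and \ref{thm3}. For (i), take
the example from Theorem \ref{thm1}. If a rate $o(1/\log N)$ were attained, then
(\ref{cross}) and $t\le\log N$ would give $d_0(t)=o(1/t)$. Since $h=A_0-d_0$ and
$A_0'=d_0$, the oscillation of $h$ on $[t,t+\pi/(\zeta t)]$ would be $o(1/t)$.
We have seen that it is at least $\eta/(2t)$. \qed

\medskip

The difference in rates is not confined to constructed examples. Consider the Zipf
distribution, for which $\PP(X_1=j)$ is proportional to $j^{-\alpha-1}$,
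$j=1,2,\dots$. The midpoint rule gives
$1-F(x)=C_1([x]+1/2)^{-\alpha}(1+O(x^{-2}))$, that is,
$$
R(x)=\alpha\,\frac{x-[x]-1/2}{x}+O(x^{-2}).
$$
By Lemma \ref{hill}, the best power rate of the Hill estimator is
$N^{-1/(\alpha+2)}$. On the other hand, condition (b) holds with $\alpha\zeta=2$.
For the first integral this is immediate. For the second it follows by one
integration by parts, since $x-[x]-1/2$ has a bounded primitive. Hence the DPR
estimator, and every estimator (\ref{gdpr}) with $f=f_r$, attains the faster rate
$N^{-2/(\alpha+4)}$. For $\alpha=1$ the two rates are $N^{-1/3}$ and $N^{-2/5}$.

The oscillation of the Hill estimator on integer data is known, see
\textsc{Matsui} et al (2013). So are the scale $N^{-1/(\alpha+2)}$ and explicit
corrections for ties, see \textsc{Wang} (2026) and \textsc{Clauset} et al (2009).
Those corrections use the position of the lattice. Theorem \ref{thm2} shows that
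the estimators (\ref{gdpr}) with smooth $f$ need no such knowledge: oscillations
that average out in the second integral of (b) affect the order of the bias only
through their mean square.

\section*{References}

\begin{description}
\itemsep -.04cm

\item{\sc Clauset, A., C.R. Shalizi and M.E.J. Newman} (2009), Power-law
distributions in empirical data, {\em SIAM Rev.}, 51, 661--703.

\item{\sc Davydov, Yu., V. Paulauskas and A. Ra\v ckauskas} (2000), More on
$P$-stable convex sets in Banach spaces, {\em J. Theoret. Probab.}, 13, 39--64.

\item{\sc Freud, G.} (1951), Restglied eines Tauberschen Satzes, I,
{\em Acta Math. Acad. Sci. Hungar.}, 2, 299--308.

\item{\sc Ganelius, T.H.} (1971), {\em Tauberian Remainder Theorems}, Lecture
Notes in Math. 232, Springer, Berlin.

\item{\sc Hall, P.} (1982), On some simple estimates of an exponent of regular
variation, {\em J. R. Stat. Soc. Ser. B}, 44, 37--42.

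\item{\sc Hall, P. and A.H. Welsh} (1984), Best attainable rates of convergence
for estimates of parameters of regular variation, {\em Ann. Statist.}, 12,
1079--1084.

\item{\sc Hill, B.M.} (1975), A simple general approach to inference about the
tail of a distribution, {\em Ann. Statist.}, 3, 1163--1174.

\item{\sc Ipsen, Y., R. Maller and S. Resnick} (2019), Ratios of ordered points of
point processes with regularly varying intensity measures, {\em Stochastic
Process. Appl.}, 129, 205--222.

\item{\sc Kevei, P. and D.M. Mason} (2014), The limit distribution of ratios of
jumps and sums of jumps of subordinators, arXiv:1407.3142.

\item{\sc Korevaar, J.} (2004), {\em Tauberian Theory: A Century of Developments},
Springer, Berlin.

\item{\sc Mason, D.M.} (1982), Laws of large numbers for sums of extreme values,
{\em Ann. Probab.}, 10, 754--764.

\item{\sc Matsui, M., T. Mikosch and L. Tafakori} (2013), Estimation of the tail
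index for lattice-valued sequences, {\em Extremes}, 16, 429--455.

\item{\sc Paulauskas, V.} (2003), A new estimator for a tail index,
{\em Acta Appl. Math.}, 79, 55--67.

\item{\sc Paulauskas, V. and M. Vai\v ciulis} (2011), Once more on comparison of
tail index estimators, arXiv:1104.1242.

\item{\sc Qi, Y.} (2010), On the tail index of a heavy tailed distribution,
{\em Ann. Inst. Statist. Math.}, 62, 277--298.

\item{\sc Segers, J.} (2002), Abelian and Tauberian theorems on the bias of the
Hill estimator, {\em Scand. J. Statist.}, 29, 461--483.

\item{\sc Smid, B. and A.J. Stam} (1975), Convergence in distribution of quotients
of order statistics, {\em Stochastic Process. Appl.}, 3, 287--292.

\item{\sc Teugels, J.L. and G. Vanroelen} (2002), Convergence of ratios and
differences of two order statistics, {\em Publ. Inst. Math. (Beograd) (N.S.)},
71(85), 113--122.

\item{\sc Wang, T.} (2026), Automatic threshold selection leaves finite-degree
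bias in network power-law fits, arXiv:2611.16817.

\end{description}

\end{document}
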